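# ONE FIELD OF UNIT VECTORS PROVES THE DUELING SENSING LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner who can only compare sets must pay for every Lovász subgradient it reconstructs. Anonymous (2027) determined this price under sigmoid feedback. At a point with tie blocks of sizes $m_1,\dots,m_J$, the best product of expected comparisons and mean squared error among regular, locally unbiased estimators has order $(\sum_j\sqrt{m_j})^2$. Their proof uses the table of Shapley coefficients, a matrix information inequality, and electrical flows. We give a proof that needs none of these. It attaches one explicit unit vector to each nonempty set. Multiplying this vector by an estimated value gap gives the upper bound. Perturbing the objective by the same vectors and applying Cauchy–Schwarz gives the lower bound. The hypotheses are unchanged, no constant is worse, and the optimization guarantee follows as well.

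## 1 INTRODUCTION

In dueling submodular minimization, a learner searches for a set of small value and sees only noisy comparisons between pairs of sets (Sho & Ito, 2026). Subgradient descent on the Lovász extension needs numerical directions, so these have to be assembled from binary answers. The main theorem of *Ties Worth Keeping in Dueling Submodular Minimization* (Anonymous, 2027; hereafter TWK) is a *sensing law* for this task. It says that the equal coordinates of the query point determine the cost, which ranges from order $n$ to order $n^2$.

TWK reach the law through the coefficients of the target. They expand the subgradient in set values and compute the norm of every coefficient vector. For the lower bound, they read these vectors as demands in an electrical network whose conductances are Fisher informations. The answer is much simpler than these intermediate objects. Can it be reached without them?

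It can. Given a nonempty set, keep only its part in the last tie block that it meets, and normalize the indicator vector of that part. Now build a set one element at a time, in sorted order. When the $k$th element of a block enters, its own coordinate of this vector jumps from $0$ to $1/\sqrt k$. The jumps add up to

$$W=\sum_{j=1}^J\sum_{k=1}^{m_j}\frac1{\sqrt k},$$

however the ties are broken. We show that $W^2$ is the sensing cost, up to factors independent of the dimension and the ties.

**Contributions.**

- **A lower bound from one inner product.** The estimation error has expected inner product $W$ with an explicit martingale whose second moment grows by at most a constant per duel.
- **An estimator from the same vectors.** The estimate is $W$ times a scalar times a unit vector, so its second moment is immediate.
- **The full law.** We recover both bounds of TWK for arbitrary adaptive comparisons and random stopping, and deduce their optimization rates.

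## 2 BACKGROUND

**The existing proof.** The sensing law, its statistical formulation, and the idea of rounding iterates to create ties all belong to TWK. Theirs is the only earlier proof of the law that we know. We use none of their lemmas. Section 6 compares the two arguments.

**Gaps and Shapley values.** Harmonic numbers give unbiased estimates of logarithms under inverse binomial sampling (DeGroot, 1959; Mendo, 2025). The version in Lemma 2, which repeats a duel until the winner changes, is due to Chayti et al. (2026, Definition 3.5 and Theorem 3.6). Within one block, Lemma 1 is the complementary-contribution formula of Zhang et al. (2023) for the Shapley value. Kolpaczki et al. (2024) use a related decomposition. Shapley estimators with second moment linear in the number of players are also known, and Li et al. (2026) give a unified account. We prove both lemmas in full.

**Information bounds.** Correlating an estimator with a score is the classical Cramér–Rao argument, extended to sequential sampling by Wolfowitz (1947). Versions that sum over coordinates appear in Gill & Levit (1995) and Cai et al. (2023). Bounding all designs by one test object is the dual side of Elfving's theorem (Elfving, 1952; Sagnol, 2011), and in network language our vectors are potentials dual to the flows of TWK. What we add is the explicit choice of vectors, which can be evaluated without knowing any Shapley coefficient and which serves both bounds. No duality theorem is needed.

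## 3 SETTING

Let $F:2^{[n]}\to\mathbb R$ satisfy $\max F-\min F\le R$. A duel of $(A,A')$ uses fresh noise and returns $Y\in\{0,1\}$ with

$$\Pr(Y=1)=\sigma\big(b(F(A)-F(A'))\big),\qquad \sigma(t)=\frac1{1+e^{-t}},$$

where $b>0$ is known. Put $s=\sigma(bR)$ and $\kappa=1/(1-s)=1+e^{bR}$. Unmarked norms are Euclidean.

An order $\pi$ of $[n]$ has a *greedy vector* $g^\pi(F)$. Its $i$th coordinate is $F(P\cup\{i\})-F(P)$, where $P$ is the set of predecessors of $i$. Fix $x\in[0,1]^n$ and group equal coordinates into blocks $B_1,\dots,B_J$, listed by decreasing value. Write $m_j=|B_j|$ and $H_j=B_1\cup\dots\cup B_{j-1}$. An order is *compatible* if it lists $B_1$ first, then $B_2$, and so on.

The target is the *canonical direction* $q(F)$, the average of $g^\pi(F)$ over all compatible orders. The map $q$ is linear and is defined for every set function. Since $\sqrt m\le\sum_{k\le m}k^{-1/2}\le2\sqrt m$,

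$$\sum_j\sqrt{m_j}\;\le\;W\;\le\;2\sum_j\sqrt{m_j}\;\le\;2\sqrt{Jn}.\tag{1}$$

The statistical model is that of TWK. The unknown $F$ ranges over an open set of set functions. Any open set will do, including the submodular neighbourhood of $R/2+R|S|(n-|S|)/(16n^2)$ that they use. An estimator chooses duels $(A_r,A'_r)$, a stopping time $N$, and an output $\widehat q$ from its past observations and its own randomness. It stops almost surely throughout the model, and its cost is $Q=\mathbb E_FN$. It is *locally unbiased* at $F$ if its mean $\mu(F')=\mathbb E_{F'}\widehat q$ has the same value and derivative as $q$ at $F'=F$.

For a set function $v$, let $\mathcal L_h$ be the likelihood ratio of the stopped transcript under $F+hv$ against $F$. It is a product of $N$ ratios of response probabilities. Its derivative at $h=0$ is the score

$$D_v=b\sum_{r=1}^N(Y_r-p_r)\big(v(A_r)-v(A'_r)\big),\qquad p_r=\sigma\big(b(F(A_r)-F(A'_r))\big).\tag{2}$$

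The estimator is *regular* at $F$ if, for every $v$,

$$\lim_{h\to0}\mathbb E_F\left[(1+\|\widehat q\|)\left|\frac{\mathcal L_h-1}{h}-D_v\right|\right]=0.\tag{3}$$

## 4 THE LAW FROM ONE FIELD

For a nonempty set $A$, let $j$ be the largest index with $A\cap B_j\ne\varnothing$, and define

$$u(A)=\frac{\mathbf 1_{A\cap B_j}}{\sqrt{|A\cap B_j|}}\in\mathbb R^n,\qquad u(\varnothing)=0.$$

### 4.1 Achievability by sampling the field

We split one block in two and compare the parts.

**Lemma 1 (Complementary pairs).** *Draw $(j,k)$, where $1\le k\le m_j$, with probability $1/(W\sqrt k)$. Draw a uniform $k$-subset $U$ of $B_j$, and set $A=H_j\cup U$ and $A'=H_j\cup(B_j\setminus U)$. Then*

$$q(F)=W\,\mathbb E\big[(F(A)-F(A'))\,u(A)\big].$$

*Idea.* Given the set of the first $k$ elements of a random order, each of them is equally likely to be the $k$th. The same holds from the back. See Appendix A.1.

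**Lemma 2 (Run-length estimator of Chayti et al.).** *Repeat a duel of gap $\Delta\in[-R,R]$ until the response changes. Let $G$ be the length of the initial run, so that $G+1$ duels are used, and put*

$$Z=\frac{2Y_1-1}{b}\sum_{k=1}^G\frac1k.$$

*Then $\mathbb EZ=\Delta$, $\ \Pr(G\ge k)\le s^{k-1}$ for $k\ge1$, $\ \mathbb EG\le\kappa$, and $\mathbb EZ^2\le2\kappa/b^2$.*

*Idea.* The mean of $bZ$ is the power series of the log odds. See Appendix A.2.

**Theorem 3 (Upper bound).** *Draw $(A,A')$ as in Lemma 1, estimate its gap by Lemma 2, and output $\widehat q=WZ\,u(A)$. This estimator is regular and unbiased, and*

$$Q\le2\kappa,\qquad \mathbb E\|\widehat q\|^2\le\frac{2\kappa W^2}{b^2}.$$

*Idea.* The norm of $\widehat q$ is exactly $W|Z|$. See Appendix A.3.

### 4.2 Impossibility by perturbing along the field

Each coordinate $u_i$ of the field is itself a set function, so it is a direction in which $F$ can be perturbed. Together these $n$ perturbations have a large effect on the target and a small effect on any one duel.

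**Lemma 4 (Two properties of the field).** *For every compatible order $\pi$ and all sets $A,A'$,*

$$\sum_{i=1}^n g_i^\pi(u_i)=W,\qquad \|u(A)-u(A')\|^2\le2.$$

**Theorem 5 (Lower bound).** *Every estimator that is regular and locally unbiased at $F$, with $0<Q<\infty$, satisfies*

$$\mathbb E_F\|\widehat q-q(F)\|^2\ge\frac{2W^2}{b^2Q}.$$

*The same bound holds when the target is any fixed convex combination of compatible greedy vectors.*

*Idea.* The vector of scores $(D_{u_1},\dots,D_{u_n})$ has expected inner product $W$ with the error, and second moment at most $b^2Q/2$. Appendix A.4 proves the lemma and the theorem.

The mean squared error of an unbiased estimator is at most its second moment. Theorems 3 and 5, together with (1), therefore give the law.

**Corollary 6 (Sensing law).** *At every $F$ in the model, the infimum over regular, locally unbiased estimators with $0<Q<\infty$ satisfies*

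$$\frac{2W^2}{b^2}\;\le\;\inf\; Q\cdot\mathbb E_F\|\widehat q-q(F)\|^2\;\le\;\frac{4\kappa^2W^2}{b^2}.$$

*It is thus $\Theta_{b,R}\big((\sum_j\sqrt{m_j})^2\big)$, which is $\Theta_{b,R}(Jn)$ for balanced blocks.*

## 5 THE OPTIMIZATION CURVE

Now let $F$ be submodular and let $R$ be known. We insert the estimator of Theorem 3 into the rounding scheme of TWK. Given a budget $T$ and a level $L\in\{1,2,\dots,\infty\}$, set

$$J_L=\min\{L+1,n\},\qquad K=\Big\lfloor\frac T{4\kappa}\Big\rfloor,\qquad \Gamma^2=\frac{8\kappa J_Ln}{b^2}.$$

If $K=0$, return $\varnothing$. Otherwise put $\eta=\sqrt n/(2\Gamma\sqrt K)$ and $y_1=\frac12\mathbf 1$, and repeat the following for $t=1,\dots,K$.

1. Round each coordinate of $y_t$ to a nearest multiple of $1/L$ to obtain $x_t$. For $L=\infty$, take $x_t=y_t$.
2. Draw the estimate $\widehat q_t$ at $x_t$.
3. Let $y_{t+1}$ be the projection of $y_t-\eta\widehat q_t$ onto $[0,1]^n$.

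Return $\widehat S=\{i:\bar x_i\ge\tau\}$, where $\bar x=K^{-1}\sum_tx_t$ and $\tau$ is uniform on $[0,1]$. If a $(T+1)$st duel is ever required, stop and return $\varnothing$ instead.

**Theorem 7 (Optimization).** *For every $T\ge1$ and every $L$, the algorithm makes at most $T$ duels on every path, and*

$$\mathbb E\big[F(\widehat S)-\min F\big]\le\frac{6\kappa}{b}\,n\sqrt{\frac{J_L}T}+\frac RL.$$

*A suitable $L$ gives expected excess $O_{b,R}\big(\min\{R,\ n^{2/3}T^{-1/3},\ n^{3/2}T^{-1/2}\}\big)$.*

*Idea.* The descent analysis follows TWK. Chebyshev's inequality absorbs the risk of exhausting the budget into the first term. See Appendix A.5.

## 6 THE PROOF AND ITS REACH

### 6.1 Recovering the original constants

TWK state their bounds in terms of

$$C_m=\sum_{k=0}^m\sqrt{\frac1k+\frac1{m-k}},\qquad V_{b,R}=\frac{8s(1+s)\kappa^2}{b^2},$$

where a fraction with denominator zero is omitted. The inequalities $\sqrt\alpha\le\sqrt{\alpha+\beta}\le\sqrt\alpha+\sqrt\beta$ give $W\le\sum_jC_{m_j}\le2W$. Also $s\ge\frac12$ gives $V_{b,R}\ge6\kappa^2/b^2$. Hence

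$$\frac{2\kappa W^2}{b^2}\le V_{b,R}\Big(\sum_jC_{m_j}\Big)^2,\qquad \frac{2W^2}{b^2Q}\ge\frac1{2b^2Q}\Big(\sum_jC_{m_j}\Big)^2.$$

The right-hand sides are the bounds of their Theorems 3 and 5. Our estimator costs at most $2\kappa$ duels in expectation, and theirs costs $4\kappa$. Equal blocks have $W^2\ge Jn$ and singletons have $W=n$, which gives their lower bounds $2Jn/(b^2Q)$ and $2n^2/(b^2Q)$.

Theorem 7 gives the guarantee of their Theorem 8, with our estimator in place of theirs. Its constant is smaller than their $12\sqrt{4\kappa V_{b,R}}$, and it has no separate overflow term. The better dependence on $\kappa$ comes from the estimator of Chayti et al.

### 6.2 What the argument no longer needs

| Step | TWK | This proof |
|---|---|---|
| Describing the target | Binomial Shapley coefficients and their norms | Symmetry of a random order |
| Second moment | Importance weights over subsets, sizes and blocks | $u(A)$ is a unit vector |
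| Information inequality | Fisher Laplacian, identifiability, pseudoinverse, matrix Cramér–Rao | One application of Cauchy–Schwarz |
| Covering all comparison designs | Minimum-energy vector flows | Nonnegative unit vectors are within $\sqrt2$ of each other |
| Combining blocks | Separate treatment of shared prefix endpoints | One sum along an order |

As in TWK, the lower bound does not cover arbitrary biased estimators or subgradient selections that depend on $F$. Their supplementary results on minimax lower bounds and chord oracles are separate from the law, and we do not revisit them.

## 7 CONCLUSION

Both halves of the sensing law follow from one family of normalized indicator vectors. The canonical direction is $W$ times an average of these vectors weighted by value gaps. Conversely, perturbing the objective by the same vectors moves the target by a total of $W$, while each duel carries only bounded information about the perturbation. The cost of a direction is therefore of order $W^2$.

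## REFERENCES

Anonymous. Ties worth keeping in dueling submodular minimization. Manuscript under review at ICLR, 2027.

Francis Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 6(2–3):145–373, 2013.

T. Tony Cai, Yichen Wang, and Linjun Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

El Mahdi Chayti, Taha El Bakkali, and Omar Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.

Morris H. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30(1):80–101, 1959.

Gustav Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23(2):255–262, 1952.

Richard D. Gill and Boris Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

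Patrick Kolpaczki, Viktor Bengs, Maximilian Muschalik, and Eyke Hüllermeier. Approximating the Shapley value without marginal contributions. In *AAAI*, 2024.

Weida Li, Yaoliang Yu, and Bryan Kian Hsiang Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

László Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, 1983.

Luis Mendo. Estimating odds and log odds with guaranteed accuracy, 2025. arXiv:2404.17705.

Guillaume Sagnol. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *Journal of Statistical Planning and Inference*, 2011. arXiv:0912.5467.

Kaien Sho and Shinji Ito. Submodular function minimization with dueling oracle. In *ICLR*, 2026.

Jacob Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18(2):215–230, 1947.

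Jiayao Zhang, Qiheng Sun, Jinfei Liu, Li Xiong, Jian Pei, and Kui Ren. Efficient sampling approaches to Shapley value approximation. In *SIGMOD*, 2023. doi: 10.1145/3588728.

## A PROOFS

### A.1 Complementary pairs (Lemma 1)

Order $B_j$ uniformly at random. Let $P_k$ be the set of its first $k$ elements and $a_k$ the $k$th element. Define $P'_k$ and $a'_k$ in the same way, counting from the back. The part of the greedy vector on $B_j$ is

$$\sum_{k=1}^{m_j}F(H_j\cup P_k)\,e_{a_k}-\sum_{k=1}^{m_j}F\big(H_j\cup(B_j\setminus P'_k)\big)\,e_{a'_k}.$$

Each of $(P_k,a_k)$ and $(P'_k,a'_k)$ is a uniform $k$-subset $U$ together with a uniform element of $U$. The mean of the display is therefore

$$\sum_{k=1}^{m_j}\mathbb E\left[(F(A)-F(A'))\frac{\mathbf 1_U}{k}\;\middle|\;j,k\right].$$

Substitute $\mathbf 1_U/k=u(A)/\sqrt k$ and sum over $j$. □

### A.2 The run-length estimator (Lemma 2)

Let $p=\sigma(b\Delta)\in[1-s,s]$. The term $1/k$ enters $bZ$ with a plus sign if the first $k$ responses are all ones, with a minus sign if they are all zeros, and otherwise not at all. By absolute convergence,

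$$b\,\mathbb EZ=\sum_{k\ge1}\frac{p^k-(1-p)^k}{k}=\log\frac p{1-p}=b\Delta.$$

Next, $\Pr(G\ge k)=p^k+(1-p)^k\le s^{k-1}$, and summing over $k$ gives $\mathbb EG\le\kappa$. Finally, Cauchy–Schwarz gives $b^2Z^2\le G\sum_{k\ge1}k^{-2}\le2G$. □

### A.3 The upper bound (Theorem 3)

Condition on $(A,A')$ and apply Lemmas 2 and 1. This gives $\mathbb E\widehat q=q(F)$, $\ Q\le1+\kappa\le2\kappa$, and $\mathbb E\|\widehat q\|^2=W^2\,\mathbb EZ^2\le2\kappa W^2/b^2$. The estimator does not use $R$, so it is unbiased at every set function and in particular locally unbiased.

For regularity, fix $v$ and put $\beta=2b\|v\|_\infty$. Then $|\partial_h\log\mathcal L_h|\le\beta N$, so both $|D_v|$ and $|\mathcal L_h-1|/|h|$ are at most $\beta Ne^{|h|\beta N}$. Moreover $\|\widehat q\|\le WN/b$, and $N$ has a geometric tail. For all small $|h|$ the integrand in (3) thus has a common integrable bound. It tends to zero pointwise, so dominated convergence proves (3). □

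### A.4 The lower bound (Lemma 4 and Theorem 5)

Suppose that $i$ is the $k$th element of its block in $\pi$, and let $P$ be the set of its predecessors. Then $u_i(P)=0$ because $i\notin P$, and $u_i(P\cup\{i\})=1/\sqrt k$. Summing over $i$ gives $\sum_ig_i^\pi(u_i)=W$. The vectors $u(A)$ and $u(A')$ have norm at most one and nonnegative inner product, so $\|u(A)-u(A')\|^2\le2$. This proves Lemma 4.

For the theorem, let $q$ be any fixed convex combination of the compatible $g^\pi$. Lemma 4 gives $\sum_iq_i(u_i)=W$. We may assume that the mean squared error is finite. By change of measure,

$$\mathbb E_F\big[(\widehat q-q(F))(\mathcal L_h-1)\big]=\mu(F+hv)-\mu(F).$$

Divide by $h$ and let $h\to0$. Regularity applies on the left, and local unbiasedness and the linearity of $q$ apply on the right. We obtain $\mathbb E_F[(\widehat q-q(F))D_v]=q(v)$. Take $v=u_i$, read off coordinate $i$, and sum over $i$. By (2),

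$$\mathbb E_F\langle\widehat q-q(F),D\rangle=W,\qquad D:=b\sum_{r\ge1}\mathbf 1\{N\ge r\}(Y_r-p_r)\big(u(A_r)-u(A'_r)\big).$$

The event $\{N\ge r\}$ and the $r$th pair are determined before $Y_r$ is drawn, so the terms of $D$ are martingale differences. By Lemma 4 and $p_r(1-p_r)\le\frac14$, the $r$th term has second moment at most $\frac{b^2}2\Pr(N\ge r)$. Orthogonality for the partial sums, followed by Fatou's lemma, gives $\mathbb E_F\|D\|^2\le b^2Q/2$. By Cauchy–Schwarz,

$$W^2\le\mathbb E_F\|\widehat q-q(F)\|^2\cdot\frac{b^2Q}{2}.\qquad\square$$

### A.5 Optimization (Theorem 7)

We use the following classical facts about a submodular $F$ (Lovász, 1983; Bach, 2013). The extension $f(x)=\mathbb E_\tau F(\{i:x_i\ge\tau\})$ is convex on $[0,1]^n$ and has minimum $\min F$. Every greedy vector compatible with $x$ is a subgradient of $f$ at $x$. Every greedy vector $g$ satisfies $\sum_{i\in S}g_i\le F(S)-F(\varnothing)$ for all $S$, with equality at $S=[n]$.

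Taking $S=\{i:g_i>0\}$ gives $\|g\|_1\le2F(S)-F(\varnothing)-F([n])\le2R$. By averaging, the canonical direction $q_t$ at $x_t$ is a subgradient with $\|q_t\|_1\le2R$.

We also have $R\le\sqrt\kappa/b$, because $t^2\le e^t$ for $t\ge0$. If $K=0$, then $T<4\kappa$ and the claimed bound exceeds $R$, so it holds. Assume $K\ge1$, so that $T/(8\kappa)\le K\le T/(4\kappa)$.

**Descent.** First let all $K$ rounds run without a budget. For a minimizer $x^\star$ of $f$, the bound $\|x_t-y_t\|_\infty\le1/(2L)$ gives

$$f(x_t)-f(x^\star)\le\langle q_t,y_t-x^\star\rangle+R/L.$$

Projection is nonexpansive, so

$$2\eta\langle\widehat q_t,y_t-x^\star\rangle\le\|y_t-x^\star\|^2-\|y_{t+1}-x^\star\|^2+\eta^2\|\widehat q_t\|^2.$$

The point $x_t$ has at most $J_L$ blocks. By Theorem 3 and (1), given the past, $\widehat q_t$ has mean $q_t$ and second moment at most $\Gamma^2$. Sum over $t$, and use convexity and $\|y_1-x^\star\|^2\le n/4$. The expected excess is at most

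$$\frac n{8\eta K}+\frac{\eta\Gamma^2}2+\frac RL=\frac nb\sqrt{\frac{2\kappa J_L}K}+\frac RL.$$

**Budget.** Given the past, the cost $N_t$ of round $t$ has mean at most $2\kappa$. Its conditional variance is at most $\sum_{k\ge1}(2k-1)s^{k-1}\le2\kappa^2$, by the tail bound in Lemma 2. If $\sum_tN_t>T$, then the martingale $\sum_t(N_t-\mathbb E[N_t\mid\text{past}])$ exceeds $2\kappa K$. By Chebyshev's inequality, this has probability at most $1/(2K)$.

Enforcing the budget changes the output only on that event. It therefore adds at most $R/(2K)\le\frac1{2b}\sqrt{\kappa/K}$ to the expected excess. The total is at most

$$\Big(\sqrt2+\frac12\Big)\frac nb\sqrt{\frac{\kappa J_L}K}+\frac RL\;\le\;\frac{6\kappa}b\,n\sqrt{\frac{J_L}T}+\frac RL.$$

**Choice of level.** Taking $L=\infty$ gives the rate $n^{3/2}T^{-1/2}$. Now put $\ell=(T/n^2)^{1/3}$. If $\ell\ge1$, then $L=\lceil\ell\rceil$ has $J_L\le3\ell$, and both terms are $O_{b,R}(1/\ell)=O_{b,R}(n^{2/3}T^{-1/3})$. Every output has excess at most $R$, which also covers the case $\ell<1$. □
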